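# Certifying Domain Invariance at the Optimal Rate by Correcting Inferred Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is domain invariant when the joint distributions of features and labels are close in Wasserstein distance. Andéol et al. bounded this distance by a domain critic, applied to partly inferred labels, plus a supervised error term for each domain. We show that these error terms can be made polynomially smaller and can be computed from the data. Consider dimension $d\ge5$, with $n$ labeled examples, $N$ unlabeled examples, and an arbitrary predictor whose conditional probabilities have unknown $L^2$ error $\varepsilon$. We obtain a two-sided bound with error terms of order at most
$$N^{-1/d}+\varepsilon^{1-2/d}n^{-1/d}+n^{-2/d}.$$
The earlier bounds leave an error of order $\varepsilon$, or $n^{-1/d}$ when only labeled data is used. Our bound is valid for every data distribution and also adapts to the level of label noise. Matching lower bounds show that its error terms are optimal up to constants for $d=3$ and $d\ge5$, and up to a logarithm for $d=4$. No valid bound of any other form can gain more than a logarithmic factor.

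## 1. Introduction

When a model is deployed on data from several sources, one would like to know that it treats them alike. Andéol et al. [1] measure this by the Wasserstein distance $W(P^t,Q^t)$ between the true feature-label distributions of two domains. Estimating it from labeled examples alone requires very many labels, so they infer the missing ones with predictors $f$ and $g$.

Let $P^f,Q^g$ be the distributions with inferred labels, and let $\alpha,\beta$ be the labeled fractions. Put $P=\alpha P^t+(1-\alpha)P^f$ and $Q=\beta Q^t+(1-\beta)Q^g$. Their main result [1, Theorem 1] is
$$W(P^t,Q^t)\le(1-\alpha)W(P^t,P^f)+W(P,Q)+(1-\beta)W(Q^t,Q^g).\tag{1}$$
They bound the outer terms by the mean absolute error or by the square root of a Kullback-Leibler (KL) divergence. They also bound the performance gap between domains by the distance between the labeled empirical distributions [1, Theorem 2].

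Two difficulties arise when Eq. (1) is used to certify invariance. First, the error of the predictor enters at first order, even if the domains are identical. Second, that error is not observed. With noisy labels the observed losses stay bounded away from zero, and the KL divergence cannot be certified to be small (Remark 1).

We address both difficulties. We correct the inferred distributions at those scales where the labeled data detects an error, and we certify the error left at the other scales. This gives distributions $\tilde P,\tilde Q$ and radii $r_P,r_Q$, all computed from the data, such that with high probability
$$|W(P^t,Q^t)-W(\tilde P,\tilde Q)|\le r_P+r_Q .$$
Table 1 compares the amounts by which the different upper bounds can exceed $W(P^t,Q^t)$.

| Bound | Computable | Excess | Lipschitz class probabilities |
|---|---|---|---|
| Eq. (1) with observed losses | yes | constant | constant |
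| Eq. (1) with exact error terms | no | $\varepsilon$ | $n^{-1/(d+2)}$ |
| Labeled data only, as in [1, Theorem 2] | yes | $n^{-1/d}$ | $n^{-1/d}$ |
| **Theorem 1 below** | yes | $\varepsilon^{1-2/d}n^{-1/d}+n^{-2/d}$ | $n^{-2/(d+2)}$ |

*Table 1. Orders of the guarantees for classification with constant label noise, $d\ge5$ and $N\ge n^2$. The last column substitutes $\varepsilon=n^{-1/(d+2)}$ (see Section 4.3).*

## 2. Related work

### 2.1 Domain Alignment and Inferred Labels

Wasserstein bounds on the transfer of risk between domains were given for feature marginals in [16, 18] and for joint distributions in [6]. The partially labeled setting is that of [1].

Correcting predictions by labeled residuals is the principle of prediction-powered inference [2], which treats targets such as means and regression coefficients. Our target is a whole distribution, and the correction is too noisy to apply at every scale. Su et al. [19] obtain Wasserstein rates for pseudo-labeled diffusion models under smoothness assumptions. We assume no smoothness and seek an observable bound.

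### 2.2 Confidence Sets in Wasserstein Distance

The empirical distribution has worst-case error $n^{-1/d}$ [20], and estimating the distance itself is almost as hard [14]. Figueiredo et al. [10] compute data-dependent radii from fully observed samples. Such radii remain subject to this worst-case rate.

The closest statistical work is that of Deo and Randrianarisoa [7]. They study Wasserstein confidence sets that adapt to the smoothness of a density, and they already find a change of behavior at dimension four. Our radii adapt instead to the accuracy of an arbitrary predictor, separate the roles of labeled and unlabeled data, and are valid without a density. Limits on distribution-free inference for label probabilities, including a threshold at support size $n^2$, appear in [3, 13].

### 2.3 Techniques

We borrow the following ideas:

- multiscale bounds and tests for transport distances [9, 20];
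- thresholding of whole resolution levels [12];
- quadratic statistics for the radius of a confidence set [17];
- test weights learned from an independent sample [8];
- lower bounds by paired perturbations [15] and by moment matching [5].

The main new step is Lemma 3, which certifies the error at one scale although the feature distribution and the local label noise are both unknown.

## 3. Optimal Transport Across Scales

Let $\mathcal S=\mathcal Z\times\mathcal Y$ be a compact metric space of representations and labels. We use the dual form of the 1-Wasserstein distance,
$$W(R,R')=\sup_{\|\varphi\|_{\rm Lip}\le1}\int\varphi\,d(R-R').$$
Our only assumption concerns the size of $\mathcal S$.

**Definition 1.** The space has *dimension at most $d$* if there are nested finite Borel partitions $\mathcal A_0=\{\mathcal S\},\mathcal A_1,\dots$ into product cells $C\times B$, such that the cells of $\mathcal A_j$ have diameter at most $2^{-j}$ and $k_j:=|\mathcal A_j|\le c_02^{jd}$.

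After rescaling, this holds for every compact $\mathcal Z\times\mathcal Y\subset\mathbb R^d$. It also holds for compact $\mathcal Z\subset\mathbb R^d$ and finite $\mathcal Y$. We fix $d>2$, and $\lesssim$ hides constants depending only on $d$ and $c_0$. For a signed measure $\sigma$, write $|\sigma|_j=\sum_{A\in\mathcal A_j}|\sigma(A)|$. The next bound is classical (cf. [20]).

**Lemma 1.** *For probability measures $R,R'$ and any $J\ge1$,*
$$W(R,R')\le2^{1-J}+2\sum_{j=1}^J2^{-j}|R-R'|_j .$$

## 4. Relating Wasserstein Distance to Observable Errors

We describe the construction for the first domain. The second is treated identically, with its own predictor and sample sizes.

Write $P^t=\mu\otimes\eta$, where $\mu$ is the feature marginal and $\eta(\cdot|z)$ is the conditional law of the label. A predictor is any Markov kernel $f(\cdot|z)$, which includes point predictions. Put $P^f=\mu\otimes f$ and $a=P^t-P^f$.

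We observe $n$ examples from $P^t$ and $N\ge n$ examples $Z'_i$ from $\mu$, all independent. The condition $N\ge n$ can always be arranged by discarding half of the labels. The representation and the predictor are fixed, or trained on separate data.

Two quantities describe the predictor. Fix a reference Markov kernel $\omega(\cdot|z)$, and for $(Z,Y)\sim P^t$ set
$$D=1-f(\{Y\}|Z),\qquad \tau=\mathbb ED,\qquad \varepsilon=\Big\|\frac{da}{d(\mu\otimes\omega)}\Big\|_{L^2(\mu\otimes\omega)},\qquad v=\min(\varepsilon,\tau).$$
We take $\varepsilon=\infty$ if the density does not exist. Neither $\tau$ nor $\varepsilon$ is known to the procedure.

The quantity $\tau$ is the probability that a label drawn from $f$ is wrong, so it includes the label noise. In contrast, $\varepsilon$ vanishes when $f=\eta$. For $K$ classes and uniform $\omega$, Pinsker's inequality gives
$$\varepsilon^2=K\,\mathbb E\|\eta-f\|_2^2\le K\,\mathbb E\,\mathrm{KL}(\eta\|f).$$
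For general labels one may take $\omega=f$, in which case $\varepsilon^2=\chi^2(P^t\|P^f)$.

### 4.1 Correcting the Inferred Distribution

Given $\delta\in(0,1)$, let $\ell=\lceil\log(12/\delta)\rceil$ and assume $n\ge20\ell$. Set
$$n_1=\lfloor n/2\rfloor,\quad G=4\ell+1,\quad m=\lfloor n_1/(2G)\rfloor,\quad M=\lfloor N/G\rfloor,\quad J=\lceil d^{-1}\log_2N\rceil .$$
Sums over $j$ run from $1$ to $J$.

Take two disjoint labeled subsamples of size $n_1$. On the first, compute the average $\hat\tau$ of $D$ and put $t=\min(1,\,2\hat\tau+1/m)$. On the second, compute the average $\hat a$ of the residual measures
$$\xi=\delta_Z\otimes\big(\delta_Y-f(\cdot|Z)\big).$$
We have $\mathbb E\xi=a$ and $|\xi|_j\le2D$, so $|a|_j\le2\tau$. Cauchy-Schwarz gives $|a|_j\le\varepsilon$. Hence
$$|a|_j\le2v\quad\text{for all }j.\tag{2}$$

At level $j$ we keep the correction only if it exceeds its noise level:
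$$\tilde a_j=\hat a\cdot\mathbf 1\{|\hat a|_j>2q_j\},\qquad q_j=\sqrt{\frac{8tx_j}{n_1}}+\frac{2x_j}{n_1},\qquad x_j=k_j+j+1+\ell .$$
Let $\hat P^f=N^{-1}\sum_i\delta_{Z'_i}\otimes f(\cdot|Z'_i)$, and fix one point in each cell of $\mathcal A_J$. The *corrected distribution* $\tilde P$ is a probability measure on these points that minimizes
$$F(R)=\sum_j2^{-j}\,|R-\hat P^f-\tilde a_j|_j .$$
This is a linear program with $O(N)$ variables.

**Lemma 2.** *Define*
$$u=\sum_j2^{-j}\sqrt{k_j/N}+\sqrt{8\ell/N},\qquad H^*=\sum_j2^{-j}\min(q_j,|a|_j).$$
*With probability at least $1-4e^{-\ell}$, both of the following hold:*
$$\max(\tau,1/m)\le t\le3\tau+2/m,\tag{3}$$
$$W(P^t,\tilde P)\le2^{1-J}+4u+12H^*.\tag{4}$$

The proof is in Supplementary Note A. At each scale we pay the smaller of the predictor's error and the cost of estimating it. The only unobserved term in Eq. (4) is $H^*$.

### 4.2 Certifying the Remaining Error

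For a cell $A=C\times B$, write $f_A(z)=\mathbf 1_C(z)f(B|z)$ and $\omega_A(z)=\mathbf 1_C(z)\omega(B|z)$. Define
$$\zeta_A=\xi(A)\,\big(1,\;1-2f_A(Z)\big)\in\mathbb R^2,\qquad \gamma_A=\tfrac12\big[f_A(1-f_A)+t\,\omega_A\big].$$
The first coordinate of $\zeta_A$ has mean $a(A)$. The second detects label noise that $f$ does not predict. Such noise increases the variance of the statistic below, and the second coordinate ensures that it also increases the mean.

Consider a group of $2m$ labeled and $M$ unlabeled examples. Let $\bar\zeta'_A$ and $\bar\zeta''_A$ be the averages of $\zeta_A$ over its two labeled halves. Call level $j$ *active* if $k_j\le\min(Mt,(mt)^2)$. For an active level, with $A$ ranging over $\mathcal A_j$, set
$$w_A=\frac1M\sum_{i=1}^M\gamma_A(Z'_i)+\frac t{k_j},\qquad w=\sum_Aw_A,\qquad T=\sum_A\frac{\langle\bar\zeta'_A,\bar\zeta''_A\rangle}{w_A},\qquad U_j=\sqrt{2w\,T_+}.$$
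For an inactive level set $U_j=2t$.

**Lemma 3.** *Fix $t\in(0,1]$ with $t\ge\tau$, and let $b_j=k_j^{1/4}\sqrt{t/m}$. For every $P^t$ and every active level,*
$$\mathbb E\,(|a|_j-U_j)_+\le150\,b_j,\qquad \mathbb E\,U_j\le21\varepsilon+28\,b_j .$$

The proof is in Supplementary Note A. The gain comes from the power $k_j^{1/4}$, compared with $k_j^{1/2}$ in $q_j$.

Now form $G$ disjoint groups from the second labeled subsample and the unlabeled sample. In each group compute
$$H=\sum_j2^{-j}\min(q_j,2t,U_j),$$
and let $H_{\rm med}$ be the median over the groups. With $\bar b=\sum_{j\text{ active}}2^{-j}b_j$, the *radius* is
$$r_P=2^{1-J}+4u+12\,(H_{\rm med}+1200\,\bar b).$$

Its size is described by an estimation rate and a certification rate:
$$e(n,N)=N^{-1/d}+v\Big(1+\frac{nv^2}{\tau}\Big)^{-1/d},\qquad s(n)=\Big(\tau+\frac1n\Big)(1+n\tau)^{-\min(1/2,\;2/d)} .$$
The second term of $e$ is zero when $\tau=0$. Both rates are nondecreasing in $\varepsilon$ and $\tau$. Combining the lemmas gives our main result.

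**Theorem 1.** *For all distributions $P^t,Q^t$ and all predictors, the following hold together with probability at least $1-\delta$. We have $W(P^t,\tilde P)\le r_P$ and $W(Q^t,\tilde Q)\le r_Q$, and therefore*
$$\big|W(P^t,Q^t)-W(\tilde P,\tilde Q)\big|\le W(P^t,\tilde P)+W(Q^t,\tilde Q)\le r_P+r_Q.\tag{5}$$
*Moreover,*
$$W(P^t,\tilde P)\lesssim e(n/\ell,N/\ell),\qquad r_P\lesssim e(n/\ell,N/\ell)+\Lambda\,s(n/\ell),\tag{6}$$
*and likewise for the second domain. Here $\Lambda=1$ if $d\ne4$, and $\Lambda=\log(2+n\tau/\ell)$ if $d=4$.*

### 4.3 Comparison to Bounds by Supervised Losses

Fix $\delta$. The error terms of Eq. (1) can be of order $v$ whenever $\alpha\le1/2$, for instance when $f$ has a constant bias. Theorem 1 multiplies this order by $(1+nv^2/\tau)^{-1/d}$. It also gives
$$r_P\lesssim\min\big(n^{-1/d},\ \tau+n^{-1}+N^{-1/d}\big).$$
In classification, the radius is thus never of larger order than the guarantee from labeled data alone, or from an empirical version of Eq. (1) with observed losses. It is $o(n^{-1/d})$ whenever $\varepsilon\to0$ and $N/n\to\infty$, regardless of label noise.

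As an example, let $\mathcal Z\subset\mathbb R^d$, let the number of classes be fixed, and let the class probabilities be Lipschitz. A histogram predictor trained on $n$ further labels has $\mathbb E\varepsilon^2=O(n^{-2/(d+2)})$ for every feature distribution [11, Theorem 4.3]. Theorem 1 then gives, with any fixed confidence,
$$r_P=O\big(N^{-1/d}+n^{-2/(d+2)}\big).$$
Given enough unlabeled data, certifying accuracy $x$ takes $O(x^{-(d+2)/2})$ labels instead of order $x^{-d}$. The certificate remains valid if the Lipschitz assumption is false.

### 4.4 Generalization Bounds

The same radii control the gap between the risks $\mathcal R_{P^t}(f')=\mathbb E_{P^t}\mathcal L(f'(Z),Y)$ and $\mathcal R_{Q^t}(f')$.

**Corollary 1.** *Let the metric be Euclidean, and let $\mathcal L$ be $\kappa$-Lipschitz in each argument. On the event of Theorem 1, every $\lambda$-Lipschitz function $f'$ satisfies*
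$$|\mathcal R_{P^t}(f')-\mathcal R_{Q^t}(f')|\le\kappa\sqrt{\lambda^2+1}\,\big[W(\tilde P,\tilde Q)+r_P+r_Q\big].$$
*The bracket exceeds $W(P^t,Q^t)$ by at most $2(r_P+r_Q)$.*

The corresponding bracket in [1, Theorem 2] can be of order $n^{-1/d}$ for identical domains. That theorem also asks for a sample size of order $\delta^{-(d'+2)}$ with $d'>d$, whereas order $\log(1/\delta)$ suffices here.

## 5. Limits on Certifying Domain Invariance

The rates are already optimal for binary classification. Let $\mathcal Z=[0,1]^d$ with $d\ge3$ and $\mathcal Y=\{0,1\}$, with the Euclidean metric and uniform $\omega$.

Fix $N\ge n\ge1$ and numbers $0\le\varepsilon\le\tau\le1$ with $\tau>0$, and evaluate $e=e(n,N)$ and $s=s(n)$ at these numbers. Let both predictors assign probability $\tau/4$ to label $1$ everywhere. Let $\mathfrak M$ be the set of distributions under which the two errors of this predictor are at most $\varepsilon$ and $\tau$.

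**Theorem 2.** *There is $c>0$, depending only on $d$, such that the following hold.*

*(i) For any estimator $\tilde P$, some $P^t\in\mathfrak M$ has $\Pr\big(W(P^t,\tilde P)\ge ce\big)\ge0.2$.*

*(ii) Suppose that statistics $(\tilde P,r)$ satisfy $\Pr\big(W(P^t,\tilde P)\le r\big)\ge0.9$ for every $P^t$. Then some $P^t\in\mathfrak M$ has $\Pr\big(r\ge c(e+s)\big)\ge0.1$.*

*(iii) Suppose that a statistic $\overline W$ satisfies $\Pr\big(W(P^t,Q^t)\le\overline W\big)\ge0.9$ for all $P^t,Q^t$. Then, whatever the sample sizes in the second domain, some $P^t,Q^t\in\mathfrak M$ have*
$$\Pr\Big(\overline W-W(P^t,Q^t)\ge c\Big(s+\frac e{\log 2N}\Big)\Big)\ge0.6 .$$

The proof is in Supplementary Note B. Parts (i) and (ii) match the two bounds in Eq. (6), apart from $\Lambda$. They cover every method that, like Eq. (1), passes through an inferred distribution. Part (iii) covers all methods.

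**Remark 1.** The proof also shows that any distribution-free 90% upper confidence bound on $\mathbb E\,\mathrm{KL}(\eta\|f)$ is at least $\tau/8$, with probability at least $0.7$, at some distribution with $f=\eta$. This is an instance of the phenomenon found in [3]. Estimating the KL term of [1] therefore cannot replace Section 4.2.

## 6. Conclusion

We have replaced the supervised error terms in the joint Wasserstein bound by observable radii of optimal order, and have sharpened the bound on the performance gap accordingly. Logarithmic gaps remain at $d=4$ and in Theorem 2(iii).

The results concern rates. The constants are not tuned for practical use, and the representation must be learned on separate data. For continuous targets, the gain requires a probabilistic predictor. With point predictions our guarantee is in general only $n^{-1/d}$, and the mean absolute error bound of [1] may be smaller.

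## Supplementary Note A. Proofs of Main Results

We use the standard inequalities of Chernoff, Hoeffding, McDiarmid and Bernstein [4]. The last is used in the following form. For $n$ i.i.d. copies of $X$ with $X-\mathbb EX\le b$, the average exceeds $\mathbb EX+\sqrt{2x\operatorname{Var}(X)/n}+bx/(3n)$ with probability at most $e^{-x}$.

### Proof of Lemma 1

Let $\varphi$ be 1-Lipschitz. On each cell of $\mathcal A_j$, let $\varphi_j$ equal the value of $\varphi$ at a fixed point of that cell. Then $\varphi_0$ is constant and $|\varphi-\varphi_J|\le2^{-J}$. The function $\varphi_j-\varphi_{j-1}$ is constant on the cells of $\mathcal A_j$ and bounded by $2^{1-j}$. Integrating the telescoping sum against $R-R'$ proves the claim. ∎

### Proof of Lemma 2

*The loss.* Since $D\in[0,1]$ has variance at most $\tau$, with probability at least $1-2e^{-\ell}$,
$$|\hat\tau-\tau|\le\sqrt{\frac{2\tau\ell}{n_1}}+\frac{\ell}{3n_1}\le\frac\tau2+\frac{4\ell}{3n_1}.$$
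As $m\ge1$ and $1/m\ge8\ell/n_1$, this implies Eq. (3).

*The residuals.* For any signs $(\sigma_A)_{A\in\mathcal A_j}$, the variable $X=\sum_A\sigma_A\xi(A)$ satisfies $|X|\le2D\le2$ and $\mathbb EX^2\le4\tau$. Apply Bernstein's inequality with $x=x_j$, and take a union bound over signs and levels. The failure probability is at most $\sum_j2^{k_j}e^{-x_j}\le e^{-\ell}$. Outside this event, Eq. (3) gives $|\hat a-a|_j\le q_j$ for all $j$.

If the correction is kept at level $j$, then $|a|_j>q_j$ and $|\tilde a_j-a|_j\le q_j$. Otherwise $|\tilde a_j-a|_j=|a|_j\le3q_j$. In both cases
$$|\tilde a_j-a|_j\le3\min(q_j,|a|_j).$$

*The unlabeled sample.* We have $\mathbb E|\hat P^f-P^f|_j\le\sum_A\sqrt{P^f(A)/N}\le\sqrt{k_j/N}$. Changing one example changes $\sum_j2^{-j}|\hat P^f-P^f|_j$ by at most $4/N$. By McDiarmid's inequality, this sum is at most $u$ with probability at least $1-e^{-\ell}$.

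On these three events, $F(P^t)\le u+3H^*$. Moving the mass of $P^t$ to the chosen points of $\mathcal A_J$ leaves $F$ unchanged, so $F(\tilde P)\le F(P^t)$. Hence
$$\sum_j2^{-j}|\tilde P-P^t|_j\le F(\tilde P)+F(P^t)\le2u+6H^*,$$
and Lemma 1 gives Eq. (4). ∎

### Proof of Lemma 3

Write $k=k_j$, $\bar a_A=\mathbb E\zeta_A$ and $\nu_A=\mathbb E\gamma_A(Z)$. Define
$$\chi=\sum_A\frac{\|\bar a_A\|^2}{w_A},\qquad V=\sum_A\Big(\frac{\nu_A}{w_A}\Big)^2 .$$
The first coordinate of $\bar a_A$ is $a(A)$, so Cauchy-Schwarz gives $|a|_j\le\sqrt{w\chi}$. Since $k\le(mt)^2$, we also have
$$\sqrt{k/t}\,/\,m\le k^{1/4}/\sqrt m.\tag{7}$$

*Step 1: the weights.* We have $\sum_A\omega_A=\sum_Af_A=1$. The cell containing $(Z,Y)$ has $f_A(Z)\ge1-D$, so
$$\sum_Af_A(Z)(1-f_A(Z))\le1-(1-D)^2\le2D.$$
Thus $\sum_A\nu_A\le\tau+t/2$ and $\mathbb Ew\le5t/2$.

The sum $S=\sum_{i\le M}\gamma_A(Z'_i)$ has terms in $[0,1]$ and mean $x=M\nu_A$. Since $k\le Mt$, we have $Mw_A\ge S+1$. Chernoff's bound $\Pr(S\le x/2)\le e^{-x/8}$ gives
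$$\mathbb E(\nu_A/w_A)^2\le4+x^2e^{-x/8}\le39.$$
In particular, $\mathbb EV\le39k$ and $\mathbb E(\nu_A/w_A)\le7$.

Suppose $\varepsilon<\infty$, and let $\Delta=da/d(\mu\otimes\omega)$. Then $\bar a_A=\int_A(1,1-2f_A)\,\Delta\,d(\mu\otimes\omega)$. By Cauchy-Schwarz,
$$\|\bar a_A\|^2\le2\,\mathbb E\omega_A(Z)\int_A\Delta^2\,d(\mu\otimes\omega)\le\frac{4\nu_A}t\int_A\Delta^2\,d(\mu\otimes\omega).$$
Therefore $\mathbb E\chi\le28\varepsilon^2/t$. This also holds trivially when $\varepsilon=\infty$.

*Step 2: the variance.* Considering the two possible values of $\mathbf 1_A(Z,Y)$ verifies the identity
$$|\xi(A)|=2f_A(Z)(1-f_A(Z))+(1-2f_A(Z))\,\xi(A).$$
Its last term is the second coordinate of $\zeta_A$. Taking expectations gives
$$\mathbb E|\xi(A)|\le4\nu_A+\|\bar a_A\|.\tag{8}$$

Condition on the unlabeled examples, and denote conditional expectation, variance and probability by a prime. The vector $X=(\zeta_A/\sqrt{w_A})_A\in\mathbb R^{2k}$ has $\|\mathbb E'X\|^2=\chi$. Since $\|\zeta_A\|\le\sqrt2|\xi(A)|$ and $\sum_A|\xi(A)|\le2$, Cauchy-Schwarz gives
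$$\langle y,X\rangle^2\le4\sum_A\|y_A\|^2\,|\xi(A)|/w_A\qquad\text{for all }y=(y_A)_A\in\mathbb R^{2k}.$$
The covariance $\Gamma$ of $X$ is thus dominated, in the positive semidefinite order, by the diagonal matrix with entries $4\,\mathbb E|\xi(A)|/w_A$, each repeated twice. The Frobenius norm is monotone on positive semidefinite matrices. Using Eq. (8) and $w_A\ge t/k$, we get
$$\frac{\|\Gamma\|_F}m\le\frac{4\sqrt2}m\Big(4\sqrt V+\sqrt{k\chi/t}\Big)\le\frac{23\sqrt V+6\sqrt{k\chi/t}}m=:\sigma .$$
The statistic $T$ is the inner product of two independent averages of $m$ copies of $X$. Hence
$$\mathbb E'T=\chi,\qquad \operatorname{Var}'T=\frac2m\langle\mathbb E'X,\Gamma\,\mathbb E'X\rangle+\frac{\|\Gamma\|_F^2}{m^2}\le2\chi\sigma+\sigma^2.\tag{9}$$

*Step 3: the first inequality.* If $\chi=0$, then $|a|_j=0$ and there is nothing to prove. Otherwise, Chebyshev's inequality gives
$${\Pr}'(T<\chi/2)\le\min\big(1,\,8\sigma/\chi+4\sigma^2/\chi^2\big)\le\min(1,9\sigma/\chi).$$
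When $T\ge\chi/2$, we have $U_j\ge\sqrt{w\chi}\ge|a|_j$. Using $\min(1,x+y)\le\sqrt x+y$ and then Eq. (7),
$$\mathbb E'(|a|_j-U_j)_+\le\sqrt{w\chi}\,\min\Big(1,\ \frac{207\sqrt V}{m\chi}+\frac{54\sqrt{k/t}}{m\sqrt\chi}\Big)\le\sqrt{\frac wm}\,\big(15V^{1/4}+54k^{1/4}\big).$$
By Cauchy-Schwarz, Jensen's inequality and Step 1, the expectation of the right side is at most
$$\sqrt{5/2}\,(15\cdot39^{1/4}+54)\,b_j\le150\,b_j.$$

*Step 4: the second inequality.* Eq. (9) gives $\mathbb E'T_+\le\chi+\sqrt{\operatorname{Var}'T}\le2\chi+\sigma$. By Eq. (7),
$$6\sqrt{k\chi/t}/m\le\chi+9k/(tm^2)\le\chi+9\sqrt k/m.$$
Step 1 now yields
$$\mathbb ET_+\le3\,\mathbb E\chi+(23\sqrt{39}+9)\sqrt k/m\le84\varepsilon^2/t+153\sqrt k/m.$$
Finally,
$$\mathbb EU_j\le\sqrt{2\,\mathbb Ew\;\mathbb ET_+}\le\sqrt{420\varepsilon^2+765b_j^2}\le21\varepsilon+28b_j.\qquad∎$$

### Proof of Theorem 1

*Validity.* Condition on a first labeled subsample for which Eq. (3) holds. This fixes $t$, the $q_j$, the active levels and $H^*$. The $G$ copies of $H$ are then i.i.d.

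Since $|a|_j\le2t$, Lemma 3 gives
$$\mathbb E(H^*-H)_+\le\sum_{j\text{ active}}2^{-j}\,\mathbb E(|a|_j-U_j)_+\le150\,\bar b .$$
By Markov's inequality, each of the events $H<H^*-1200\bar b$ and $H>8\,\mathbb EH$ has probability at most $1/8$. By Hoeffding's inequality, each occurs in at least half of the groups with probability at most $e^{-9G/32}\le e^{-\ell}$. Hence, with probability at least $1-6e^{-\ell}$ overall, the conclusions of Lemma 2 hold together with
$$H^*-1200\,\bar b\le H_{\rm med}\le8\,\mathbb EH.\tag{10}$$
Eqs. (4) and (10) give $W(P^t,\tilde P)\le r_P$. The total failure probability over both domains is at most $12e^{-\ell}\le\delta$. The triangle inequality gives Eq. (5).

*The estimation error.* Put $n'=n/\ell$ and $N'=N/\ell$. Then $m\asymp n'$, $M\asymp N'$ and $t\asymp\tau+1/n'$. As $d>2$,
$$2^{1-J}+4u\lesssim N^{-1/d}+2^{J(d/2-1)}N^{-1/2}+\sqrt{\ell/N}\lesssim N'^{-1/d}.\tag{11}$$
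We claim that
$$\sum_j2^{-j}\min(q_j,v)\lesssim v\,(1+n'v^2/\tau)^{-1/d}.\tag{12}$$
We may assume $v>0$. Put $y_j=2^{jd}/n'$. Since $x_j\lesssim\ell2^{jd}$ and $t\lesssim\tau+y_j$, we have $q_j\lesssim\sqrt{\tau y_j}+y_j$. If $y_j\le\tau$, then $q_j\lesssim\sqrt{\tau y_j}$. If $y_j>\tau$, then $v\le\sqrt{\tau y_j}$. So $\min(q_j,v)\lesssim\min(v,\sqrt{\tau y_j})$ in both cases.

Define the real number $j_0$ by $2^{j_0d}=1+n'v^2/\tau$. The levels $j>j_0$ contribute $\lesssim v2^{-j_0}$. Levels with $1\le j\le j_0$ exist only if $n'v^2\ge\tau$, and then contribute $\lesssim\sqrt{\tau/n'}\,2^{j_0(d/2-1)}\lesssim v2^{-j_0}$. This proves Eq. (12). Together with Eqs. (2), (4) and (11), it gives the first bound in Eq. (6).

*The radius.* By Jensen's inequality and Lemma 3,
$$\mathbb EH\le\sum_j2^{-j}\min(q_j,2t,21\varepsilon)+2t\sum_{j\text{ inactive}}2^{-j}+28\,\bar b .$$
We bound the three terms in turn.

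Since $\min(t,\varepsilon)\lesssim v+1/n'$ and $1/n'\le s(n')$, Eq. (12) bounds the first term by a constant times $e(n',N')+s(n')$.

An inactive level has $c_02^{jd}>\min(Mt,(mt)^2)$. As $1/m\le t\le1$, the second term is
$$\lesssim t(Mt)^{-1/d}+t(mt)^{-2/d}\lesssim N'^{-1/d}+s(n').$$

An active level has $b_j\lesssim\min(t,2^{jd/4}\sqrt{t/m})$. Splitting the sum at $2^{jd}=(mt)^2$ gives
$$\bar b\lesssim\begin{cases}t(mt)^{-1/2},&d<4,\\ t(mt)^{-1/2}\log(2+mt),&d=4,\\ t(mt)^{-2/d},&d>4.\end{cases}$$
Thus $\bar b\lesssim\Lambda s(n')$. With Eqs. (10) and (11), this proves the second bound in Eq. (6). ∎

### Proof of Corollary 1

As observed in [1], Cauchy-Schwarz shows that $(z,y)\mapsto\mathcal L(f'(z),y)$ is $\kappa\sqrt{\lambda^2+1}$-Lipschitz. The risk gap is therefore at most $\kappa\sqrt{\lambda^2+1}\,W(P^t,Q^t)$. Both claims follow from Eq. (5). ∎

## Supplementary Note B. Proofs of Lower Bounds

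### Two families of distributions

Let $p=\tau/4$. For an integer $k\ge1$, put $h=1/(2\lceil k^{1/d}\rceil)\asymp k^{-1/d}$. In a grid of spacing $h$ in $[0,1]^d$, choose $k$ disjoint pairs of neighboring points $z_i^\pm$. For $\theta\in[-1,1]^k$, define $P_\theta$ in one of two ways.

- **Label family.** The features are uniform on the $2k$ points, and $\eta(1|z_i^\pm)=p(1\pm\theta_i)$. Set $\rho=p$ and $I=n\tau$.
- **Feature family.** We take $\mu(z_i^\pm)=(1\pm\theta_i)/(2k)$ and $\eta(1|z)=p$. Set $\rho=1/2$ and $I=2N$.

In both families $\mathbb ED=2p(1-p)\le\tau$. The $L^2$ error is at most $2p\|\theta\|_\infty$ in the label family and is zero in the feature family. So the feature family lies in $\mathfrak M$, as does the label family when $\|\theta\|_\infty\le\varepsilon/\tau$.

Distinct atoms are at distance at least $h$, and all excess mass can be moved within pairs at cost exactly $h$. Therefore
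$$W(P_\theta,P_{\theta'})=\rho h\,\|\theta-\theta'\|_1/k.\tag{13}$$

In the label family, the law of the unlabeled data does not depend on $\theta$, which leaves $n_0=n$ informative observations. In the feature family, we reveal all labels and have $n_0=n+N$ observations. We always take $Q^t=P_0$, so the second domain carries no information on $\theta$.

An observation falls in pair $i$ with probability $1/k$. Conditionally on this, its density relative to the case $\theta=0$ is $1+\theta_i\psi$, where $\mathbb E_0\psi=0$. The second moment $\varrho=\mathbb E_0\psi^2$ equals $p/(1-p)$ in the label family and $1$ in the feature family. In both cases $n_0\varrho\le I$.

We claim that the laws of the data under two product priors $\bigotimes_i\pi_i$ and $\bigotimes_i\pi'_i$ on $\theta$ satisfy
$$\mathrm{TV}\le\frac12\sum_{i=1}^k\Big[\sum_{r\ge1}\frac{(I/k)^r}{r!}\Big(\int x^r\,d(\pi_i-\pi'_i)\Big)^2\Big]^{1/2}.\tag{14}$$
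To see this, condition on the pair indices of the observations, whose law does not depend on $\theta$. The pairs are then independent, so total variation is subadditive over them.

For a pair with $n_i$ observations, expand the likelihood $\prod_l(1+\theta_i\psi_l)$ into products of the $\psi_l$, which are orthogonal. The squared $L^2$ distance between the two mixed likelihoods is
$$\sum_{r\ge1}\binom{n_i}r\varrho^r\Big(\int x^r\,d(\pi_i-\pi'_i)\Big)^2.$$
Total variation is at most half the $L^2$ distance. Jensen's inequality and $\mathbb E\binom{n_i}r\le(n_0/k)^r/r!$ now give Eq. (14).

### Proof of Theorem 2

It suffices to prove each bound separately for $s$ and for each of the two summands of $e$, and then to keep the largest.

*The term $e$ in (i) and (ii).* Take $b=\varepsilon/\tau$ in the label family, where we may assume $\varepsilon>0$, and $b=1$ in the feature family. Let $k=\lceil k_*(1+Ib^2)\rceil$, with $k_*\ge5$ a sufficiently large absolute constant. Then $Ib^2/k\le1/5$. The quantity $\rho hb$ is of order $\varepsilon(1+n\varepsilon^2/\tau)^{-1/d}$ in the label family and $N^{-1/d}$ in the feature family.

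We use Assouad's argument. Draw $\theta$ uniformly from $\{\pm b\}^k$, and let $\hat\theta$ be a vertex minimizing $W(\tilde P,P_{\hat\theta})$. By Eq. (14), neighboring vertices give data laws with $\mathrm{TV}\le(\exp(1/5)-1)^{1/2}<1/2$. Each coordinate of $\hat\theta$ is therefore wrong with probability at least $1/4$.

The fraction of wrong coordinates is at most one, so it exceeds $1/16$ with probability at least $1/5$. On that event, Eq. (13) gives
$$W(\tilde P,P_\theta)\ge\tfrac12W(P_{\hat\theta},P_\theta)\ge\rho hb/16.$$
Thus some fixed $\theta$ satisfies (i). At that $\theta$, a valid radius is at least $\rho hb/16$ with probability at least $0.2-0.1$.

*The term $e$ in (iii).* Keep the same $b$ and $k$. We use the following consequence of [5, Lemma 1] and Bernstein's theorem on polynomial approximation of $|x|$. There is an absolute $c_1>0$ such that, for each even $L\ge2$, there are probability measures $\pi^0,\pi^1$ on $[-1,1]$ with equal moments up to order $L$ and
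$$\int|x|\,d(\pi^1-\pi^0)\ge c_1/L.$$

Take $L=2\lceil\log k\rceil$, and draw the $\theta_i/b$ independently, either all from $\pi^0$ or all from $\pi^1$. For large $k_*$, Eq. (14) gives $\mathrm{TV}\le k5^{-L/2}\le0.1$.

Let $\mathsf m_0,\mathsf m_1$ be the means of $W(P_\theta,P_0)$ under the two priors, and write $\mathsf m_1-\mathsf m_0=4x$. By Eq. (13), $4x\ge c_1\rho hb/L$, and both standard deviations are at most $\rho hb/\sqrt k$. For large $k_*$, Chebyshev's inequality places the distance within $x$ of its mean with probability at least $0.9$ under each prior.

By validity, $\overline W\ge\mathsf m_1-x$ has probability at least $0.8$ under the prior built from $\pi^1$. It thus has probability at least $0.7$ under the prior built from $\pi^0$. Under the latter, $\overline W-W(P_\theta,P_0)\ge2x$ with probability at least $0.6$, so the same holds for some fixed $\theta$. Since $L\lesssim\log2N$, this is the required bound.

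*The term $s$.* Use the label family, now with any $b\le1$ and $k$ such that $I^2b^4/k\le1/4$. The alternatives need not lie in $\mathfrak M$, because validity is assumed for all distributions. Let $\theta,\theta'$ be independent and uniform on $\{\pm b\}^k$. The mixture of the data laws, compared with the data law under $P_0$, satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{\varrho\langle\theta,\theta'\rangle}k\Big)^n\le\cosh(Ib^2/k)^k\le\exp(1/8).$$
Hence $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le0.2$. Every alternative has $W(P_\theta,P_0)=phb$.

If $n\tau\ge1$, we make one of two choices:

- $b=1$ and $k=\lceil4I^2\rceil$, which gives $phb\asymp\tau(n\tau)^{-2/d}$;
- $b=(2I)^{-1/2}$ and $k=1$, which gives $phb\asymp\tau(n\tau)^{-1/2}$.

The larger of these is of order $s$. If $n\tau<1$, then $s\asymp1/n$. In that case we use the single alternative that has the feature marginal of $P_0$ and $\eta(1|z)=p+1/(5n)$. Its data law is within total variation $0.2$ of that of $P_0$, and its distance from $P_0$ is at least $1/(5n)$.

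In every case, validity under the alternatives forces $\overline W\ge cs$ with probability at least $0.7$ when $P^t=Q^t=P_0$. This completes (iii).

For (ii), apply the same argument to $W(\tilde P,P_0)+r$, which is a valid upper bound on $W(P^t,P_0)$. Under $P_0$ it is at most $2r$ with probability at least $0.9$. Hence $2r\ge cs$ with probability at least $0.6$. ∎

### Proof of Remark 1

Take the label family with $b=1$ and $k=\lceil4I^2\rceil$. Under each alternative $\theta\in\{\pm1\}^k$, half of the feature points have $\eta(1|z)=0$. Hence
$$\mathbb E\,\mathrm{KL}(\eta\|f)\ge-\tfrac12\log(1-p)\ge\tau/8.$$
A valid upper bound is thus at least $\tau/8$ with probability at least $0.9$ under the mixture. The same event has probability at least $0.7$ under $P_0$, where $f=\eta$. ∎
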